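# Finite Windows of Disentangling in β-VAE: Unrestricted Networks on Nearly Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disentangling in β-VAE often improves and then degrades as β grows. We prove this behavior for near-global optima over all measurable encoders and decoders. Our setting has as many latents as data dimensions, data within $\varepsilon\to0$ of an isotropic Gaussian of variance $\lambda$, and $0<\beta<\lambda$. We show that β-VAE then performs Independent Component Analysis: its axes minimize a sum of squared cross-cumulants with explicit weights. The weights of order $n\ge4$ vanish exactly at $\beta=2\lambda/n$. We apply this to independent sources, each non-Gaussian at some order $n\ge4$, under weakly non-orthogonal linear mixing. An intermediate β disentangles strictly better than both small and large β, and at high signal-to-noise ratio it beats the standard VAE. For two sources, the optimal β can be arbitrarily large, and full recovery can alternate with maximal entanglement any number of times.

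## I. Introduction

A central aim of representation learning is to assign each independent factor behind the data to its own coordinate [1]. The Variational Autoencoder (VAE) [2] pursues this aim with an independent prior and a conditionally independent inference model. β-VAE [3] multiplies the regularization term by a hyperparameter β, and an intermediate value above one is commonly reported to work best [3], [4].

Sikka, Zhong, Yin and Pehlevan [5] observed that independent factors usually become dependent once the data are given. They asked whether $\beta\neq1$ helps to extract such factors, and argued that inference should be best at a finite β. Their evidence for this optimum was numerical. Their sources were also Gaussian, so the data distribution did not determine the source axes.

Other work leaves the question open for nonlinear networks. An independent prior alone cannot identify the factors [6], and an isotropic prior has no preferred axes [7]. A diagonal inference model selects principal components in linear or linearized VAEs [8], [9], and degradation at large β has been analyzed in a linear-Gaussian model [10]. Nonlinear results concern vanishing decoder noise [11], or impose conditions on the derivatives of the decoder [12], [13].

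The closest antecedent is the analysis of linear variational Independent Component Analysis (ICA) by Ilin and Valpola [14]. There a factorized posterior pulls toward principal components, while a non-Gaussian source model pulls toward the sources; see also [15]. Both kinds of solution have been seen in β-VAE experiments [16]. We show that, with a Gaussian prior and a nonlinear decoder, conditional independence produces both forces, and β sets their ratio.

All our results concern nearly isotropic, nearly Gaussian data, with equal latent and data dimensions. Our contributions are the following.

1. We determine the near-global optima of β-VAE with unrestricted networks. Their axes minimize an explicit cumulant contrast (Theorem 1).
2. We give a condition under which these axes are the true sources (Theorem 3). For sufficiently weak non-orthogonal mixing, we prove that disentangling is non-monotonic in β (Theorem 4).
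3. We construct two-source models with arbitrarily many windows of successful β (Theorem 5). We also solve a model in which the β with the smallest true inference error grows linearly with the signal-to-noise ratio (Theorem 6).

Section II fixes the setting, and Section III states the general result. Section IV applies it to linear mixtures, Section V works out an example, and Section VI concludes. The proof of Theorem 1 is in Appendix A.

## II. Variational Inference with Unrestricted Networks

Data $x$ and latents $z$ lie in $\mathbb R^k$, with $k\ge2$. We write $\gamma$ for the standard Gaussian density in any dimension. The prior is $\gamma(z)$, the decoder is $\mathcal N(f(z),I)$, and the inference model is
$$q(z|x)=\prod_{i=1}^k\mathcal N\big(z_i;\mu_i(x),\sigma_i(x)^2\big).$$
The functions $f$, $\mu$ and $\sigma>0$ are only required to be measurable. For a data density $p$, β-VAE maximizes
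$$\mathcal L=-\tfrac12\mathbb E|x-f(z)|^2-\beta\,\mathbb E\,D_{KL}\big(q(\cdot|x)\,\|\,\gamma\big).$$
Define the joint densities
$$Q(x,z)=p(x)q(z|x),\qquad P(x,z)=\gamma(z)\,\mathcal N(x;f(z),\beta I).$$
Then
$$D_{KL}(Q\|P)=-\mathcal L/\beta+\tfrac k2\log(2\pi\beta)-\mathrm{Ent}(p),\tag{1}$$
where Ent is differential entropy. Training therefore minimizes $D_{KL}(Q\|P)$.

**Assumption.** For a fixed $\lambda>0$, the density of $x/\sqrt\lambda$ is
$$p_\varepsilon=\gamma\,(1+\varepsilon h_\varepsilon),\qquad h_\varepsilon\to h\ \text{ in }L^2(\gamma)\ \text{ as }\varepsilon\to0.\tag{2}$$

We take $0<\beta<\lambda$, the range in which the linear model does not collapse, and set
$$b=\beta/\lambda,\qquad t=1-b,\qquad r=b/t.$$
A sequence of models indexed by $\varepsilon\to0$ is *near-optimal* if $\mathcal L\ge\sup\mathcal L-o(\varepsilon^2)$. This includes exact maximizers whenever they exist.

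Let $H_m$, $m\in\mathbb N^k$, be the orthonormal Hermite polynomials, and let $|m|=\sum_im_i$. We call $m$ *mixed* if it has at least two nonzero entries. For an orthogonal matrix $R$, put
$$h_m(R)=\int h(Ry)H_m(y)\gamma(y)\,dy.$$
For mixed $m$, the cross-cumulant of index $m$ of $R^\top x/\sqrt\lambda$ is $\varepsilon\sqrt{m!}\,h_m(R)+o(\varepsilon)$. The squared norm $\|h^{(n)}\|^2=\sum_{|m|=n}h_m(R)^2$ of the order-$n$ part of $h$ does not depend on $R$.

| Term | Expression |
|---|---|
| Relative regularization | $b=\beta/\lambda$ |
| Learned axes | columns of $R\in O(k)$ |
| Entanglement | $d(R)=k-\sum_{i,j}R_{ij}^4$ |
| True Inference Error (TIE) [5] | $\mathbb E\,D_{KL}\big(q(\cdot\mid x)\,\Vert\,p_{\text{g-t}}(\cdot\mid x)\big)$ |

*Table I. Main quantities. Here $p_{\text{g-t}}$ is the posterior of the true sources, and we minimize TIE over permutations and sign changes of the latents.*

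The entanglement $d(R)$ vanishes exactly on signed permutation matrices. For a planar rotation by $\theta$ it equals $\sin^22\theta$.

## III. How β Selects the Latent Axes

For $n\ge1$, define
$$S_n=\sum_{j=3}^n\binom nj r^j\Big(\frac j{nb}-1\Big)^2,\qquad V_n=\sum_{j=3}^{n-1}\binom{n-2}{j-1}r^j .$$
For $|m|=n$, let $\omega_m$ be the minimum of
$$(1-y)^2+S_ny^2+V_n\sum_im_iv_i^2+r^2\sum_{i<l}m_im_l\Big(\frac{2-nb}{nb}\,y+v_i+v_l\Big)^2\tag{3}$$
over $y\in\mathbb R$ and $v\in\mathbb R^k$ with $v\cdot m=0$. The *weights* and the *contrast* are
$$\delta_m(b)=\omega_m-\frac{S_n}{1+S_n},\qquad C_b(R)=\sum_{m\text{ mixed}}\delta_m(b)\,h_m(R)^2 .\tag{4}$$

**Theorem 1.** *Assume (2) and $0<\beta<\lambda$. Then*
$$\inf_{f,\mu,\sigma}D_{KL}(Q\|P)=\frac{\varepsilon^2}2\Big[\sum_{n\ge3}\frac{S_n}{1+S_n}\|h^{(n)}\|^2+\min_{R\in O(k)}C_b(R)\Big]+o(\varepsilon^2).$$
*Every near-optimal sequence has a subsequence along which, in Gaussian measure,*
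$$f(z)\to\sqrt{\lambda-\beta}\,Rz,\qquad\mu(x)\to\frac{\sqrt{\lambda-\beta}}\lambda R^\top x,\qquad\sigma_i(x)^2\to b,\tag{5}$$
*where $R$ minimizes $C_b$. Every minimizer arises in this way. The same conclusions hold if β varies along the sequence and converges to a point of $(0,\lambda)$.*

*Proof.* See Appendix A. ∎

The last statement gives the theorem a meaning for a fixed data distribution. Suppose that for all β in a compact subset of $(0,\lambda)$, the minimizers lie in a closed set $\mathcal S$. For small enough $\varepsilon$, sufficiently well optimized models are then close to (5) with $R\in\mathcal S$, simultaneously for all these β.

Although the limit (5) is linear, its axes are chosen by the nonlinear corrections of size $\varepsilon$. The next proposition describes how this choice depends on β.

**Proposition 2.** *Let $|m|=n$.*

*(a) We have $0\le\delta_m\le1/(1+S_n)$, and $\delta_m=0$ if $m$ is not mixed.*

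*(b) If $m$ is mixed and $n\ge4$, then $\delta_m(b)=0$ if and only if $b=2/n$.*

*(c) If $m$ has exactly two nonzero entries $p$ and $q$, then*
$$\delta_{pq}=\frac1{1+S_n}-\frac1{1+S_n+E_{pq}},\qquad E_{pq}=\frac{pq(2-nb)^2}{n^2t^2}\cdot\frac{nV_n}{nV_n+r^2(p-q)^2},\tag{6}$$
*where the last fraction is read as 1 when $p=q$. In particular, $\delta_{11}=\frac12$ and $\delta_{21}=0$.*

*(d) For $n\ge3$, $\delta_m\to0$ as $b\to1$. For $p\ne q$, $\delta_{pq}\to0$ as $b\to0$.*

*Proof.* The first two terms of (3) have minimum $S_n/(1+S_n)$, attained only at $y=1/(1+S_n)$. The other terms are nonnegative, and they vanish if $m$ is not mixed. Taking $y=0$ and $v=0$ gives $\omega_m\le1$. This proves (a).

For $n\ge4$ we have $V_n>0$. Thus $\delta_m=0$ requires $y=1/(1+S_n)$ and $v_i=0$ on the support of $m$. The last term of (3) then vanishes exactly when $nb=2$, which proves (b).

For (c), write $v=(q\xi,-p\xi)$ on the support of $m$. Minimizing the last two terms of (3) over $\xi$ gives $E_{pq}y^2$, and minimizing over $y$ gives (6).

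For (d), use $S_n\ge r^{n-2}$ as $b\to1$, and $V_n=O(r^3)$ as $b\to0$. ∎

The order-two terms of $C_b$ favor principal components, with a strength that does not depend on β. The higher orders form an ICA contrast of the kind introduced by Comon [17], and their strength does depend on β.

## IV. Analytical Results for Linear Mixtures

### A. The mixing model

We use the model of [5] with non-Gaussian sources and a square mixing matrix:
$$x=As+\eta,\qquad\eta\sim\mathcal N(0,I),\qquad A=\sqrt{\lambda-1}\,(I+\varepsilon B).\tag{7}$$
Here $\lambda-1>0$ is the signal-to-noise ratio. Multiplying $A$ on the left by an orthogonal matrix would only rotate the solutions.

The sources are independent of each other and of $\eta$. Source $s_i$ has density $\gamma(1+\varepsilon g_i^\varepsilon)$, where
$$\varepsilon\|g_i^\varepsilon\|_\infty\to0,\qquad g_i^\varepsilon\to g_i=\sum_{n\ge3}g_{in}H_n\quad\text{in }L^2(\gamma).$$
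Any square-summable coefficients can occur: truncate $g_i$ at $\pm\varepsilon^{-1/2}$ and subtract the mean.

Appendix B shows that (2) holds with
$$h(x)=\tfrac12(x^\top\Theta x-\operatorname{tr}\Theta)+\sum_i\sum_{n\ge3}\kappa_{in}H_n(x_i),\tag{8}$$
where
$$\Theta=(1-1/\lambda)(B+B^\top),\qquad\kappa_{in}=(1-1/\lambda)^{n/2}g_{in}.$$
Therefore
$$C_b(R)=\tfrac12\sum_{i<j}(R^\top\Theta R)_{ij}^2+W_b(R),\tag{9}$$
where $W_b\ge0$ collects the orders $n\ge3$ and satisfies $W_b(I)=0$.

Let $G(R)$ be the decrease in the first term of (9) when $I$ is replaced by $R$. Then $C_b(R)-C_b(I)=W_b(R)-G(R)$, so every minimizer satisfies
$$W_b(R)\le G(R).\tag{10}$$

We say that β-VAE *recovers the sources* at β if every minimizer of $C_b$ is a signed permutation. By (5), each encoder mean is then asymptotically proportional to the posterior mean of one source.

### B. β-VAE can recover the sources despite its Gaussian prior

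Let $\Theta_o$ be the off-diagonal part of $\Theta$, and $\Theta_d$ its traceless diagonal part. To first order in $\varepsilon$, the columns of $A$ are orthogonal when $\Theta_o=0$, and have equal norms when $\Theta_d=0$. Matrix norms are Frobenius norms. Define
$$\underline\delta_n(b)=\min_{m\text{ mixed},\,|m|=n}\delta_m(b),\qquad\tau(b)=\min_i\sum_{n\ge4}\kappa_{in}^2\,\underline\delta_n(b).$$
By Proposition 2, $\tau(b)>0$ if every source has a nonzero coefficient of some order $n\ge4$ with $n\ne2/b$.

**Theorem 3.** *In model (7), suppose $4\tau(b)>\|\Theta_o\|^2$. Then every minimizer of $C_b$ satisfies*
$$\sqrt{d(R)}\le\frac{2\|\Theta_d\|\,\|\Theta_o\|}{4\tau(b)-\|\Theta_o\|^2}.$$
*If in addition $\Theta_o=0$ or $\Theta_d=0$, β-VAE recovers the sources.*

*Proof.* The unmixed coefficients of order $n\ge3$ are $\sum_i\kappa_{in}R_{ij}^n$, for $j=1,\dots,k$. As in [17], the Cauchy–Schwarz inequality gives
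$$\Big(\sum_i\kappa_{in}R_{ij}^n\Big)^2\le\sum_i\kappa_{in}^2R_{ij}^{2n-2}\le\sum_i\kappa_{in}^2R_{ij}^4.$$
The squares of all order-$n$ coefficients sum to $\sum_i\kappa_{in}^2$. The mixed ones therefore contribute at least $\sum_i\kappa_{in}^2(1-\sum_jR_{ij}^4)$, and so
$$W_b(R)\ge\tau(b)\,d(R).\tag{11}$$

Subtracting a multiple of $I$ from $\Theta$ does not change (9), so we may take $\Theta=\Theta_d+\Theta_o$. Then
$$4G(R)=\|\operatorname{diag}(R^\top\Theta R)\|^2-\|\Theta_d\|^2.$$
We have $\|\operatorname{diag}(R^\top\Theta_dR)\|\le\|\Theta_d\|$. By Cauchy–Schwarz, $(R^\top\Theta_oR)_{jj}^2\le\|\Theta_o\|^2(1-\sum_iR_{ij}^4)$. Hence
$$4G(R)\le2\|\Theta_d\|\|\Theta_o\|\sqrt{d(R)}+\|\Theta_o\|^2d(R).$$
Combining this with (10) and (11) proves the theorem. ∎

### C. Conditional dependence makes an intermediate β best

When $\Theta_o\neq0$, the sources are correlated given the data. This is the case singled out in [5].

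**Theorem 4.** *In model (7), let every $g_i$ have a nonzero coefficient of order at least four. Let $B=\vartheta B_0$, where $B_0+B_0^\top$ is not diagonal. Fix $b_*\in(0,1)$ such that $2/b_*$ is not an integer.*

*For every sufficiently small $\vartheta>0$, there is $b_0>0$ with the following property. For all $\lambda\ge2$, every minimizer at $\beta_*=b_*\lambda$ has strictly smaller entanglement than every minimizer at any*
$$\beta\in(0,b_0\lambda)\cup\big((1-b_0)\lambda,\lambda\big).$$
*In particular, if $\lambda>1/b_0$, then $\beta_*>1$, and $\beta_*$ is strictly better than every $\beta\le1$. If $B_0$ has constant diagonal, β-VAE recovers the sources at $\beta_*$.*

*Proof.* Below, $c$ and $K$ denote positive constants that may change from line to line but do not depend on $\vartheta$ or on $\lambda\ge2$. Since $\kappa_{in}^2\ge2^{-n}g_{in}^2$, we have $\tau(b_*)\ge c$. By (10) and (11), minimizers at $b_*$ satisfy
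$$c\,d(R)\le G(R).\tag{12}$$

Let $R_\theta$ be the rotation by $\theta$ in a coordinate plane $(i,j)$. At orders $n\ge3$, its only possibly nonzero mixed coefficients are
$$h_{pq}(R_\theta)=\binom np^{1/2}\big[\kappa_{in}\cos^p\theta\,(-\sin\theta)^q+\kappa_{jn}\sin^p\theta\cos^q\theta\big],\qquad p+q=n.$$
In particular, $h_{pp}^2\le2(\kappa_{in}^2+\kappa_{jn}^2)\sin^{2p}2\theta$, and here $p\ge2$. The terms with $p\ne q$ disappear from $W_b$ as $b\to0$ or $b\to1$, by Proposition 2(d) and dominated convergence. So for each fixed $\theta\ne0$,
$$W_b(R_\theta)\le K\theta^4\quad\text{for all }b\text{ close enough to 0 or 1}.\tag{13}$$
This is uniform in $\lambda$, because replacing $\kappa_{in}$ by $g_{in}$ only increases $W_b$.

The rotation $R_\theta$ changes the entry $\Theta_{ij}$ to
$$\Theta_{ij}\cos2\theta+\tfrac12(\Theta_{jj}-\Theta_{ii})\sin2\theta,$$
and it preserves the sum of squares of the other entries above the diagonal.

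The function $G$ is $(1-1/\lambda)^2\vartheta^2$ times a fixed smooth function, which is invariant under signed permutations of the columns of $R$. For skew-symmetric $\Omega$ we have $d(e^\Omega)=2\|\Omega\|^2+O(\|\Omega\|^3)$. By compactness, $d(R)$ is thus comparable to the squared distance from $R$ to the signed permutations. There are two cases.

*Case 1: $\Theta_{ij}(\Theta_{ii}-\Theta_{jj})\neq0$ for some pair.* Smoothness gives $G\le K\vartheta^2\sqrt d$, so (12) yields $d\le K\vartheta^4$ at $b_*$.

For this pair, one of the choices $\theta=\pm\vartheta$ has $G(R_\theta)\ge c\vartheta^3$. For small $\vartheta$, (13) then shows that $\min C_b\le C_b(I)-c\vartheta^3$ when $b$ is near 0 or 1. Every minimizer there has $G(R)\ge c\vartheta^3$, and hence $d\ge c\vartheta^2$. This exceeds $K\vartheta^4$ when $\vartheta$ is small.

*Case 2: all these products vanish.* This includes the case of a constant diagonal. The gradient of $G$ vanishes at $I$, so $G\le K\vartheta^2d$. For small $\vartheta$, (12) forces $d=0$ at $b_*$.

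Now choose a pair with $\Theta_{ij}\ne0$. Then $G(R_\theta)=\frac12\Theta_{ij}^2\sin^22\theta$, which exceeds $K\theta^4$ for a small fixed $\theta$. By (13), no signed permutation is a minimizer when $b$ is near 0 or 1. ∎

### D. There can be arbitrarily many windows

For $k=2$, we call β-VAE *maximally entangled* at β if every minimizer has $d(R)=1$. Each latent then weights the two sources equally.

**Theorem 5.** *For every $L\ge1$ there is a model (7) with two identically distributed sources, and there are values*
$$1=\beta_0<\beta_1<\dots<\beta_{2L}<\lambda,$$
*such that β-VAE recovers the sources at $\beta_l$ for odd $l$. It is maximally entangled at $\beta_l$ for even $l$, and at every $\beta\le1$.*

*Proof.* Take $\Theta_{11}=\Theta_{22}=0$ and $\Theta_{12}=\sqrt2$, so that $C_b=1-d+W_b$. Set $\kappa_{1n}=\kappa_{2n}=\sqrt{22n^3}$ for odd orders $n_1,\dots,n_L\ge5$ chosen below. Set all other coefficients to zero.

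*Recovery.* At $b=1/n$ we have
$$1+S_n\le\sum_{j=0}^n\binom njr^j(j-1)^2=t^{1-n}\le e,\qquad nV_n\ge nr^3\ge r^2.$$
Equation (6) gives $E_{pq}\ge1/(2n^3)$, and hence $\underline\delta_n\ge1/(21n^3)$. Thus $\tau(1/n_l)>1=\|\Theta_o\|^2/4$. Theorem 3 gives recovery at $b=1/n_l$.

*Entanglement.* The order-$n$ part of $W_b(R_\theta)$ is a trigonometric polynomial of degree at most $2n$. It has period $\pi/2$, and it is even because the sources are exchangeable. It is therefore a polynomial in $d=\sin^22\theta$ of degree at most $n/2$.

On $[0,1]$ this polynomial is bounded by $44n^3\max_{p+q=n}\delta_{pq}$. Markov's inequality for polynomials, $\max_{[0,1]}|F'|\le2(\deg F)^2\max_{[0,1]}|F|$, bounds its derivative by
$$\chi_n(b)=22n^5\max_{p+q=n}\delta_{pq}(b).$$
If $\sum_l\chi_{n_l}(b)<1$, then $C_b$ is strictly decreasing in $d$, and β-VAE is maximally entangled.

*Choice of orders.* For fixed odd $n$, $\chi_n(b)\to0$ as $b\to0$, by Proposition 2(d). For fixed $b$, the binomial variance formula gives $S_n=t^{1-n}/(nb)-O(n^2)$. Hence $\chi_n(b)\to0$ as $n\to\infty$, by Proposition 2(a).

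Start with $b'_0=\frac12$. For $l=1,\dots,L$, make two choices in turn.

1. Choose an odd $n_l\ge5$ such that $1/n_l<b'_{l-1}$ and $\chi_{n_l}(b'_j)<1/L$ for all $j<l$.
2. Choose $0<b'_l<1/n_l$ such that $\chi_{n_j}(b)<1/L$ for all $j\le l$ and all $b\le b'_l$.

Then β-VAE is maximally entangled at each $b'_l$ and at all $b\le b'_L$. Finally, take $\lambda=1/b'_L$, and choose $B$ and the $g_i$ to produce these $\Theta$ and $\kappa_{in}$. ∎

## V. A Fully Solved Example

Consider two sources, one with positive and one with negative excess kurtosis. Let the mixing columns have equal norms, as they do in the examples of [5]. In the notation of (8), take
$$\Theta=\begin{pmatrix}0&\vartheta\\\vartheta&0\end{pmatrix},\qquad\kappa_{14}=-\kappa_{24}=\kappa,\tag{14}$$
with $\vartheta,\kappa\ne0$ and no other coefficients. Put $\zeta=\vartheta^2/(4\kappa^2)$. Equation (6) gives
$$\delta_{31}(b)=\frac{12\,b\,(1-b)^4(1-2b)^2}{D(b)\,\big[D(b)+3b(1-b)(1-2b)^2\big]},\qquad D(b)=4-3b-8b^2+8b^3.$$

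**Theorem 6.** *In model (7) with (14), β-VAE recovers the sources if $\delta_{31}(b)>\zeta$. It is maximally entangled if $\delta_{31}(b)<\zeta$. Along any near-optimal sequence,*
$$\mathrm{TIE}\to2(\lambda-1)-\log\beta-2M\sqrt{(\lambda-1)(\lambda-\beta)},\tag{15}$$
*with $M=1$ in the first case and $M=1/\sqrt2$ in the second.*

*Suppose $\zeta<\max_{b\le1/2}\delta_{31}(b)$, and let $b_-=\inf\{b:\delta_{31}(b)>\zeta\}$. For all large $\lambda$, the infimum of (15) over the two cases is approached only as $\beta\downarrow b_-\lambda$.*

*Proof.* The coefficient formula in the proof of Theorem 4 gives $h_{31}=h_{13}=-\kappa\sin2\theta$ and $h_{22}=0$. Hence
$$C_b=\tfrac12\vartheta^2(1-d)+2\kappa^2\delta_{31}(b)\,d,$$
which proves the dichotomy. Formula (15) is derived in Appendix B.

Since $\delta_{31}(0)=0$, we have $0<b_-<\frac12$. With $M=1$, expression (15) is increasing for $\beta>1$. Its value at $b_-\lambda$ is $2\lambda(1-\sqrt{1-b_-})+o(\lambda)$. With $M=1/\sqrt2$, it is at least $(2-\sqrt2)\lambda-2-\log\lambda$. The latter is larger for large $\lambda$, because $b_-<\frac12$. ∎

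Table II evaluates these formulas in one instance. The standard VAE mixes the two sources equally, while $\beta=4$ separates them.

| β | $\delta_{31}(\beta/\lambda)$ | Learned axes | Limiting TIE |
|---|---|---|---|
| 1 | 0.016 | maximally entangled | 22.8 |
| 4 | 0.037 | true sources | 1.7 |
| 12 | 0.020 | maximally entangled | 28.8 |

*Table II. Theorem 6 with $\lambda=40$ and $\zeta=0.03$.*

## VI. Discussion and Conclusion

For nearly Gaussian data, the question of [5] has a positive answer. A value $\beta>1$ can extract independent factors that the standard VAE entangles, even when both objectives are optimized globally over unrestricted networks.

Conditional independence has two effects. Through the covariance, it pulls the axes toward principal components. Through higher cumulants, it pulls them toward the sources. The second effect loses its quadratic restoring force against pairwise rotations as $\beta/\lambda\to0$, and it vanishes as $\beta/\lambda\to1$. This is why an intermediate β is best. Theorem 5 shows that a search over β cannot assume a single peak.

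The results are global in the networks but local in the data distribution, and $\varepsilon\to0$ is taken before $\beta/\lambda$ approaches 0 or 1. We have not treated strongly non-Gaussian data, unequal latent and data dimensions, finite samples, or training dynamics.

## Appendix A: Proof of Theorem 1

Hermite perturbations of Gaussian laws were used in information theory by Abbe and Zheng [18]. Step D is an asymptotic version of the observation that a tight variational bound constrains the form of the decoder [19].

### A. Coordinates

Divide $x$ and $f$ by $\sqrt\lambda$. The data density becomes $p_\varepsilon$, and $P=\gamma(z)\mathcal N(x;f(z),bI)$.

Let $x$ and $u$ be independent standard Gaussian vectors, and set
$$z=\sqrt t\,x+\sqrt b\,u,\qquad w=\sqrt b\,x-\sqrt t\,u.$$
Then $z$ and $w$ are also independent standard Gaussians, and $x=\sqrt t\,z+\sqrt b\,w$. Let $\Gamma$ be the joint density of $(x,z)$. Unmarked norms, inner products and expectations in this appendix refer to $\Gamma$.

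Write an arbitrary model as
$$\mu=\sqrt t\,x+\sqrt b\,\alpha(x),\qquad\sigma_i=\sqrt b\,e^{\nu_i(x)},\qquad f=\sqrt t\,z+\sqrt b\,c(z),$$
and put $a=(\alpha,\nu)$. Then $Q=\Gamma(1+\varepsilon h_\varepsilon)e^{\ell_q}$ and $P=\Gamma e^{\ell_p}$, where
$$\ell_q=\sum_i\Big[-\nu_i+\tfrac12u_i^2-\tfrac12e^{-2\nu_i}(u_i-\alpha_i)^2\Big],\qquad\ell_p=c\cdot w-\tfrac12|c|^2.$$
Their linear parts define bounded injective operators on $L^2(\gamma)$:
$$\mathcal Ea=\sum_i\big[\alpha_i(x)u_i+\nu_i(x)(u_i^2-1)\big],\qquad\mathcal Dc=c(z)\cdot w.$$

We allow $b$ to vary with $\varepsilon$ and converge in $(0,1)$, without showing this in the notation. The constants $K$ below are locally uniform in $b$. In the coordinates $(x,u)$ the measure $\Gamma$ is fixed, and $\mathcal D$ depends on $b$ only through a rotation. Rotations act strongly continuously on $L^2$, so the weak limits below are unaffected.

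### B. The linearized problem

We claim that
$$\inf_{a,c}\|h\circ R+\mathcal Ea-\mathcal Dc\|^2=\sum_{m\ne0}\omega_m\,h_m(R)^2.\tag{16}$$

The functions $e_{m,J}=H_{m-J}(x)H_J(u)$, for $0\le J\le m$, form an orthonormal basis. We have $H_m(x)=e_{m,0}$. The range of $\mathcal E$ is spanned by the $e_{m,J}$ in which $J$ has a single nonzero entry, equal to 1 or 2.

In one dimension, the Hermite addition formula reads
$$H_n(z)=\sum_j\Big[\binom njt^{n-j}b^j\Big]^{1/2}H_{n-j}(x)H_j(u).$$
Write $\sqrt b=\sin\phi$ and differentiate in $\phi$. The left side becomes $-\sqrt nH_{n-1}(z)w$, and the $j$th term on the right is multiplied by $(j-nb)/\sqrt{tb}$. Taking products over coordinates, we find that the range of $\mathcal D$ is spanned by the vectors
$$\sum_J\sqrt{\pi_m(J)}\,(J_i-bm_i)\,e_{m,J},\qquad\pi_m(J)=r^{|J|}\prod_l\binom{m_l}{J_l}.$$

The problem therefore splits orthogonally over $m$. The coefficient of $h_m(R)^2$ is
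$$\min_{\xi\in\mathbb R^k}{\sum_J}'\pi_m(J)\big(\mathbf 1_{J=0}+\xi\cdot(J-bm)\big)^2,$$
where the prime omits the indices belonging to the range of $\mathcal E$. With $n=|m|$, write $\xi_i=y/(nb)+v_i$, where $v\cdot m=0$. There are three kinds of terms.

- The index $J=0$ contributes $(1-y)^2$.
- The mixed indices with $|J|=2$ contribute the last sum in (3).
- On each level $|J|=j\ge3$, $\pi_m$ is $\binom njr^j$ times a multivariate hypergeometric law. Under that law, $v\cdot J$ has mean zero and variance $\frac{j(n-j)}{n(n-1)}\sum_im_iv_i^2$. These levels contribute the two middle terms of (3).

This proves (16). By (4) and Proposition 2(a), its right side is the bracket in Theorem 1 before minimization over $R$.

### C. Upper bound

Fix $R$ and rotate the data so that $R=I$. Use the model with parameters $(\varepsilon a,\varepsilon c)$, where $a$ and $c$ are bounded. Then $(Q/\Gamma-1)/\varepsilon\to h+\mathcal Ea$ in $L^2$, and up to $o(\varepsilon^2)$,
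$$\mathbb E_Q\log(1+\varepsilon h_\varepsilon)=\tfrac{\varepsilon^2}2\|h\|^2,\qquad\mathbb E_Q\ell_q=\tfrac{\varepsilon^2}2\|\mathcal Ea\|^2,$$
$$\mathbb E_Q\ell_p=\varepsilon^2\langle h+\mathcal Ea,\mathcal Dc\rangle-\tfrac{\varepsilon^2}2\|\mathcal Dc\|^2.$$
The first identity uses $0\le(1+y)\log(1+y)-y\le y^2$ and the uniform integrability of $h_\varepsilon^2$. Since $\langle h,\mathcal Ea\rangle=0$, we obtain
$$D_{KL}(Q\|P)=\tfrac{\varepsilon^2}2\|h+\mathcal Ea-\mathcal Dc\|^2+o(\varepsilon^2).$$

Bounded functions are dense in $L^2(\gamma)$. A diagonal argument therefore gives models that satisfy (5) and asymptotically attain $\varepsilon^2/2$ times (16). In particular, near-optimal sequences have $D_{KL}(Q\|P)=O(\varepsilon^2)$. We now fix such a sequence and pass to subsequences freely.

### D. Near-optimal models become linear

By Pinsker's inequality, $Q-P\to0$ in total variation. The $x$-marginal of $P$ therefore tends to $\gamma$. By characteristic functions, $f(z)$ under the prior converges in law to $\mathcal N(0,tI)$. It follows that the marginal density $P(x)$ converges pointwise to $\gamma(x)$. It also follows that, for each $x$, the law of $f$ under $P(\cdot|x)$ tends to $\mathcal N(tx,tbI)$.

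Along a subsequence, $q(\cdot|x)-P(\cdot|x)\to0$ in total variation for almost every $x$. Choose affinely independent points $x_0,\dots,x_k$ with this property. For each $l$,
$$\log\frac{q(z|x_l)}{P(z|x_l)}\to0\tag{17}$$
in $P(\cdot|x_l)$-probability. Moreover,
$$\log\frac{P(z|x_l)}{P(z|x_0)}=\frac{(x_l-x_0)\cdot f(z)}b+\text{a bounded constant},$$
and this is tight under $P(\cdot|x_0)$. Events of vanishing $P(\cdot|x_l)$-probability thus have vanishing $P(\cdot|x_0)$-probability. So all the limits (17) hold under $P(\cdot|x_0)$, and hence under $q(\cdot|x_0)$.

Write $z_i=\mu_i(x_0)+\sigma_i(x_0)\xi_i$, with $\xi$ standard Gaussian. Each $\log[q(z|x_l)/q(z|x_0)]$ is a quadratic polynomial in $\xi$. By the last two displays, $f$ differs from a vector of quadratic polynomials in $\xi$ by a term that tends to zero in probability.

A tight sequence of such polynomials has bounded coefficients. Otherwise, normalizing the coefficients would produce a nonzero polynomial that vanishes almost surely. So the polynomials converge along a subsequence, and the limit has law $\mathcal N(tx_0,tbI)$. A quadratic polynomial of a Gaussian vector whose moment generating function is finite everywhere must be affine. Hence, in probability,
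$$f\to tx_0+\sqrt{tb}\,R\xi\quad\text{for some }R\in O(k).$$

Substitute this into (17) with $l=0$. Up to additive constants,
$$|\xi|^2-\sum_i\big(\mu_i(x_0)+\sigma_i(x_0)\xi_i\big)^2-\big|\sqrt b\,x_0-\sqrt t\,R\xi\big|^2\to0$$
in probability. Comparing coefficients gives $\sigma_i(x_0)^2\to b$ and $\mu(x_0)\to\sqrt t\,R^\top x_0$. Therefore $f(z)\to\sqrt t\,Rz$ in Gaussian measure.

Consequently $P$, and with it $Q$, converges in total variation to the corresponding Gaussian law. This gives (5), for an $R$ that remains to be identified.

### E. The deviation from linearity is $O(\varepsilon)$

Choose $R_\varepsilon$ to minimize $\mathbb E\min\big(|f(z)-\sqrt t\,R'z|^2/b,\,1\big)$ over $R'\in O(k)$. Then $R_\varepsilon\to R$. Rotate the data so that $R_\varepsilon$ becomes $I$. After this rotation, $h_\varepsilon\to h\circ R$ in $L^2$.

Put $\hat a=\min(|a|,1)$ and $\bar a=a\mathbf 1_{|a|\le1}$, and define $\hat c$ and $\bar c$ in the same way. By Step D,
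$$\rho^2:=\|\hat a\|^2+\|\hat c\|^2\to0.$$

The criterion defining $R_\varepsilon$ is bounded above by the smooth function
$$R'\mapsto\mathbb E\big[\mathbf 1_{|c|\le1}|f-\sqrt t\,R'z|^2/b+\mathbf 1_{|c|>1}\big],$$
with equality at $R'=I$. This function is thus also minimized at $I$, which gives
$$\mathbb E[\bar c(z)\cdot\Omega z]=0\quad\text{for all skew-symmetric }\Omega.\tag{18}$$

Let $T(\ell)=\min(e^{\ell/2},2)-1$, and put $T_q=T(\ell_q)$ and $T_p=T(\ell_p)$. Then
$$|T_q|\le K\hat a(1+|u|^2),\qquad\big|T_q-\tfrac12\mathcal E\bar a\big|\le K\hat a^2(1+|u|^4),\qquad\mathbb E[T_q^2\mid x]\ge\hat a^2/K.\tag{19}$$
For $|a|>1$, the first two bounds follow from $|T|\le1$. For $|a|\le1$, they follow from Taylor expansion of $\ell_q$, together with $|T(\ell)|\le|\ell|$ and $|T(\ell)-\ell/2|\le\ell^2$. For the third bound, $\mathbb E[|T_q|\mid x]$ is at least half the total variation distance between the Gaussians $q(\cdot|x)$ and $\Gamma(\cdot|x)$. That distance is at least $\hat a/K$.

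The same bounds hold for $T_p$, with $(c,\mathcal D,w,z)$ in place of $(a,\mathcal E,u,x)$. Truncation is 1-Lipschitz, and squared Hellinger distance is at most the KL divergence. Therefore
$$\|T_q-T_p\|\le\|\sqrt{p_\varepsilon}-\sqrt\gamma\|_{L^2(dx)}+\sqrt{D_{KL}(Q\|P)}\le K\varepsilon.\tag{20}$$

Suppose, for a contradiction, that $\rho/\varepsilon\to\infty$. Take weak limits $\bar a/\rho\rightharpoonup a_*$ and $\bar c/\rho\rightharpoonup c_*$. By (19), $(T_q-\frac12\mathcal E\bar a)/\rho$ is bounded in $L^2$ and tends to zero in $L^1$. It therefore tends weakly to zero, and so does its analogue for $T_p$. Now (20) gives
$$\mathcal Ea_*=\mathcal Dc_*.$$

*The weak limits vanish.* The last identity implies that, for almost every $x$, the function $z\mapsto c_*(z)\cdot(x-\sqrt t\,z)$ is a sum of univariate quadratics. Using $k+1$ affinely independent values of $x$, we see that each component of $c_*$ has this form, and so does $c_*(z)\cdot z$.

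The cubic terms of $c_*(z)\cdot z$ must vanish, which forces $c_*=c_0+\Omega z$. Its mixed quadratic terms must vanish, which forces $\Omega_{ij}=-\Omega_{ji}$ for $i\ne j$. Finally,
$$0=\mathbb E[\mathcal Ea_*\mid x]=\mathbb E[\mathcal Dc_*\mid x]=\sqrt b\,c_0\cdot x+\sqrt{tb}\sum_i\Omega_{ii}(x_i^2-1).$$
Thus $c_0=0$ and $\Omega$ is skew-symmetric. By (18), $\Omega=0$. Hence $c_*=0$ and $a_*=0$.

*The encoder and decoder errors cannot cancel.* By (19),
$$|\langle T_q,T_p\rangle|\le\tfrac14|\langle\mathcal E\bar a,\mathcal D\bar c\rangle|+K\,\mathbb E\big[(\hat a^2\hat c+\hat a\hat c^2)(1+|u|^4)(1+|w|^4)\big].$$
Each term on the right is a bilinear form in a function of $x$ and a function of $z$. Its kernel with respect to $\gamma\otimes\gamma$ is a polynomial times $\Gamma(x,z)/[\gamma(x)\gamma(z)]$. Since $t<1$, this kernel lies in $L^2(\gamma\otimes\gamma)$, and it varies continuously with $b$ in that space. The forms are therefore compact.

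The functions $\bar a/\rho$, $\hat a^2/\rho$ and $\hat c^2/\rho$ tend weakly to zero, and their partners, divided by $\rho$, are bounded in $L^2$. So $\langle T_q,T_p\rangle=o(\rho^2)$. With (19) and (20), this gives
$$\rho^2/K\le\|T_q\|^2+\|T_p\|^2=\|T_q-T_p\|^2+2\langle T_q,T_p\rangle=o(\rho^2),$$
a contradiction. Hence $\rho=O(\varepsilon)$.

### F. Lower bound

Take new weak limits $\bar a/\varepsilon\rightharpoonup a_*$ and $\bar c/\varepsilon\rightharpoonup c_*$. Let $F_\varepsilon$ be the event that $|\varepsilon h_\varepsilon|$, $|a|(1+|u|^2)$ and $|c|(1+|w|)$ are all at most $\sqrt\varepsilon$. By Step E, $\Gamma(F_\varepsilon)\to1$.

On $F_\varepsilon$, both $\ell_p$ and $\Lambda=\log(Q/P)$ are $O(\sqrt\varepsilon)$, and
$$\Lambda=\varepsilon h_\varepsilon+\mathcal E\bar a-\mathcal D\bar c+O\big(\sqrt\varepsilon\,(|\varepsilon h_\varepsilon|+\hat a+\hat c)\big).$$
Thus $\mathbf 1_{F_\varepsilon}\Lambda/\varepsilon\rightharpoonup h\circ R+\mathcal Ea_*-\mathcal Dc_*$. The integrand below is nonnegative, so
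$$D_{KL}(Q\|P)=\mathbb E\big[e^{\ell_p}(\Lambda e^\Lambda-e^\Lambda+1)\big]\ge\big(\tfrac12-o(1)\big)\|\mathbf 1_{F_\varepsilon}\Lambda\|^2.$$
By weak lower semicontinuity of the norm, $\liminf2\varepsilon^{-2}D_{KL}(Q\|P)$ is at least (16) at this $R$.

Step C attains (16) for every orthogonal matrix. Hence $R$ minimizes $C_b$, and the expansion of the optimal value follows. Step C also shows that every minimizer is the limit of a near-optimal sequence. ∎

## Appendix B: Details of the Mixing Model

### A. Expansion of the data density

The joint source density is $\gamma(1+\varepsilon v_\varepsilon)$, where $v_\varepsilon\to\sum_ig_i(s_i)$ in $L^2(\gamma)$. Define
$$\mathcal K_\varepsilon v(x)=\frac1{\gamma(x)}\int\mathcal N\big(x;As/\sqrt\lambda,\,I/\lambda\big)\,v(s)\gamma(s)\,ds.$$
Then $h_\varepsilon=(\mathcal K_\varepsilon1-1)/\varepsilon+\mathcal K_\varepsilon v_\varepsilon$.

The density $\gamma\,\mathcal K_\varepsilon1$ is a centered Gaussian with covariance $I+\varepsilon\Theta+O(\varepsilon^2)$. The first term therefore tends in $L^2$ to $\frac12(x^\top\Theta x-\operatorname{tr}\Theta)$.

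By dominated convergence, $\mathcal K_\varepsilon\to\mathcal K_0$ in Hilbert–Schmidt norm. Mehler's formula gives $\mathcal K_0H_m=(1-1/\lambda)^{|m|/2}H_m$. This proves (8).

### B. The limit of TIE

We return to the original units and take a subsequence satisfying (5). By (1),
$$-\mathcal L/\beta\to\tfrac k2+\tfrac k2\log(\lambda/\beta).$$
The left side is the sum of $\mathbb E|x-f|^2/(2\beta)$ and $\mathbb E\,D_{KL}(q\|\gamma)$. By Fatou's lemma, their lower limits are at least $\frac k2$ and $\frac k2\log(\lambda/\beta)$, respectively. So each converges to that value.

Since $\varepsilon\|g_i^\varepsilon\|_\infty\to0$, the log-density of the sources differs from $\log\gamma$ by $o(1)$, uniformly. Bayes' rule then gives
$$\mathrm{TIE}=\mathbb E\,D_{KL}(q\|\gamma)+\tfrac12\mathbb E_Q|x-Az|^2+\tfrac k2\log2\pi-\mathrm{Ent}(p)+o(1).$$

Both marginals of $Q$ converge to their Gaussian limits in KL divergence. By the Donsker–Varadhan inequality their second moments converge, so $|x|^2$ and $|z|^2$ are uniformly integrable. Hence $\mathbb E_Q[xz^\top]\to\sqrt{\lambda-\beta}\,R$. Also $\mathrm{Ent}(p)\to\frac k2\log(2\pi e\lambda)$. Substituting,
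$$\mathrm{TIE}\to k(\lambda-1)-\tfrac k2\log\beta-\sqrt{(\lambda-1)(\lambda-\beta)}\,\operatorname{tr}R.$$

For $k=2$, the largest value of $\operatorname{tr}R$ over signed permutations of the latents is $2$ when $d(R)=0$, and $\sqrt2$ when $d(R)=1$. The limit does not depend on the subsequence, which proves (15).

## References

[1] Y. Bengio, A. Courville, and P. Vincent, "Representation learning: A review and new perspectives," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[2] D. P. Kingma and M. Welling, "Auto-encoding variational Bayes," arXiv:1312.6114, 2013.

[3] I. Higgins et al., "β-VAE: Learning basic visual concepts with a constrained variational framework," *ICLR*, 2017.

[4] H. Kim and A. Mnih, "Disentangling by factorising," arXiv:1802.05983, 2018.

[5] H. Sikka, W. Zhong, J. Yin, and C. Pehlevan, "A closer look at disentangling in β-VAE," arXiv:1912.05127, 2019.

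[6] F. Locatello et al., "Challenging common assumptions in the unsupervised learning of disentangled representations," *ICML*, 2019.

[7] E. Mathieu, T. Rainforth, N. Siddharth, and Y. W. Teh, "Disentangling disentanglement in variational autoencoders," arXiv:1812.02833, 2018.

[8] M. Rolínek, D. Zietlow, and G. Martius, "Variational autoencoders pursue PCA directions (by accident)," arXiv:1812.06775, 2018.

[9] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi, "Don't blame the ELBO! A linear VAE perspective on posterior collapse," arXiv:1911.02469, 2019.

[10] M. Vu, X. Wan, and S. Wei, "Mutual information collapse explains disentanglement failure in β-VAEs," arXiv:2602.09277, 2026.

[11] P. Reizinger et al., "Embrace the gap: VAEs perform independent mechanism analysis," arXiv:2206.02416, 2022.

[12] C. Allen, "Disentanglement as identifiable pushforward factorisation," arXiv:2410.22559.

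[13] M. C. Simon, P. Frossard, and C. De Vleeschouwer, "Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability," arXiv:2606.21385, 2026.

[14] A. Ilin and H. Valpola, "On the effect of the form of the posterior approximation in variational learning of ICA models," *Neural Processing Letters*, vol. 22, 2005.

[15] J. Stühmer, R. E. Turner, and S. Nowozin, "Independent subspace analysis for unsupervised learning of disentangled representations," arXiv:1909.05063, 2019.

[16] "Beta-VAE has 2 behaviors: PCA or ICA?" arXiv:2303.14430, 2023.

[17] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[18] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[19] A. Shekhovtsov, D. Schlesinger, and B. Flach, "VAE approximation error: ELBO and exponential families," *ICLR*, 2022.
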